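# A SHORT PROOF OF THE MSE CHARACTERIZATION OF THE DISTRIBUTED LMS ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mateos, Schizas and Giannakis characterized the mean-square error (MSE) of the distributed least-mean square (D-LMS) algorithm with bridge sensors and noisy links. Their setting is a linear data model with independent Gaussian regressors of positive definite covariance, and a parameter that is constant or follows a random walk. The error covariance then obeys an exact linear recursion, which is stable for small step-sizes. We give a short, self-contained proof of this result, correcting three misprints in its formulas. One orthogonal projection yields the error recursion, one fourth-moment evaluation yields its covariance, and one energy identity yields both mean and MSE stability. The proof also supplies an explicit step-size range that each sensor can test locally.

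*Index Terms*— Distributed estimation, LMS algorithm, mean-square stability, Lyapunov function.

## 1. INTRODUCTION

The D-LMS algorithm of [2] lets a sensor network estimate and track a parameter through noisy single-hop exchanges. Its exact MSE behavior for independent Gaussian data is described in [1, Propositions 2–4]: the error covariance follows a closed-form recursion, and this recursion is stable when the step-size $\mu$ is small enough. The proofs are deferred there to a companion paper. The subsequent journal article [3] analyzes a variant without bridge sensors, and related primal-dual networks are studied in [4].

The route laid out in [1] builds the link-noise matrices entry by entry, changes basis at every sensor, and vectorizes the covariance. Stability then becomes a question about the spectrum of a matrix of order $(2Jp)^2$, for $J$ sensors and $p$ unknowns. Continuity alone does not settle that question, because the matrix has Jordan blocks at the eigenvalue $1$ when $\mu=0$. An explicit range of stable step-sizes is regarded in [1] as apparently intractable.

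The present paper proves the results of [1] directly from the algorithm, with three simplifications: (i) the bridge update is treated as an orthogonal projection, which merges the two link noises into one; (ii) the multiplicative effect of the regressors is collected in a single term, so no change of basis is needed; and (iii) the spectral question is answered by an energy identity whose proof takes three lines (Lemma 2). The identity gives the whole mean-stability range of [1], as well as the explicit MSE-stability range (19). Propositions 1–4 below correspond to those with the same numbers in [1].

Energy arguments are classical in adaptive filtering [9] and in the time integration of damped oscillators [10]; see also [11]. The closest ones we know concern deterministic optimization, where the averaged D-LMS iteration is an instance of EXTRA [5]. Alghunaim and Sayed [6] add a primal and a dual squared norm so that the cross terms cancel, and we use the same idea. Their step-size conditions, read for D-LMS, cap the penalty coefficient. The factor $3/4$ in our bounds also appears in [7], [8]; in [8] it comes from a chain of inequalities with auxiliary parameters. Our contribution is a weighting that replaces such estimates by one equality, valid for every penalty coefficient, to which the random regressors add a single term. We did not have the proofs in [2], [3] at hand for a line-by-line comparison.

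*Notation:* We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the 2-norm, $(\cdot)^\dagger$ for the pseudo-inverse, and $\|x\|_M^2:=x^TMx$. The symbols $\mathrm{col}$ and $\mathrm{bdiag}$ stack blocks vertically and diagonally, and $\preceq$ is the semidefinite order. The upper left $Jp\times Jp$ block of $X$ is $[X]_{11}$, and the $j$-th $p\times p$ diagonal block of $Y$ is $[Y]_j$. The all-ones vector in $\mathbb R^J$ is $\mathbf 1$.

## 2. PROBLEM STATEMENT AND D-LMS ALGORITHM

Sensors $j=1,\dots,J$ estimate $s_0(t)\in\mathbb R^p$ from regressors $h_j(t)\in\mathbb R^p$ and scalar observations $x_j(t)$. Each sensor $b$ in a set $\mathcal B$ of bridges has a nonempty neighborhood $\mathcal N_b$, and $\mathcal B_j:=\{b\in\mathcal B: j\in\mathcal N_b\}$. Fix a step-size $\mu>0$ and a penalty coefficient $c>0$. With $e_j(t):=x_j(t)-h_j^T(t)s_j(t-1)$, the D-LMS recursions [1], [2] are

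$$v_j^b(t)=v_j^b(t-1)+c\big(s_j(t)-\bar s_b(t)-\eta_j^b(t)\big),\tag{1}$$

$$s_j(t+1)=s_j(t)+2\mu h_j(t+1)e_j(t+1)-\mu\sum_{b\in\mathcal B_j}\Big[v_j^b(t)+c\big(s_j(t)-\bar s_b(t)-\eta_j^b(t)\big)\Big],\tag{2}$$

$$\bar s_b(t+1)=\frac1{|\mathcal N_b|}\sum_{j\in\mathcal N_b}\big[c^{-1}v_j^b(t)+s_j(t+1)+\bar\eta_b^j(t+1)\big].\tag{3}$$

Here $s_j$ is the local estimate, $v_j^b$ a Lagrange multiplier, and $\bar s_b$ the consensus variable of bridge $b$. The link noises $\eta_j^b(t)$ and $\bar\eta_b^j(t)$ have zero mean and constant covariances, and they are uncorrelated across links and time.

## 3. ANALYSIS PRELIMINARIES

### 3.1. Error Recursion

The data model is as follows.

**(a1)** $x_j(t)=h_j^T(t)s_0(t-1)+\epsilon_j(t)$, with $\epsilon_j(t)$ zero-mean and white of variance $\sigma_j^2$.

Define the error $y_1(t):=\mathrm{col}_j(s_j(t)-s_0(t))$, the increment $\zeta(t):=s_0(t)-s_0(t-1)$, and

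$$H(t):=\mathrm{bdiag}_j\big(h_j(t)h_j^T(t)\big),\qquad f(t):=2\mu\,\mathrm{col}_j\big(h_j(t)\epsilon_j(t)\big)-\mathbf 1\otimes\zeta(t).$$

Let $R_j:=E[h_j(t)h_j^T(t)]$, taken constant in time, and $R:=\mathrm{bdiag}_j(R_j)$.

Stack $v_j^b$, $\eta_j^b$ and $\bar\eta_b^j$ over the links $(j,b)$, $b\in\mathcal B$, $j\in\mathcal N_b$, into vectors $v$, $\eta$ and $\check\eta$. Let $G$ copy each sensor's vector onto its links, and let $\Pi$ average over the links of each bridge:

$$(Gs)_j^b:=s_j,\qquad (\Pi v)_j^b:=|\mathcal N_b|^{-1}\sum_{i\in\mathcal N_b}v_i^b .$$

Both $\Pi$ and $Q:=I-\Pi$ are orthogonal projections, and $QG(\mathbf 1\otimes s_0)=0$. The generalized Laplacian of [1] is $A:=G^TQG$, so that

$$0\preceq A\preceq G^TG=\mathrm{bdiag}_j(|\mathcal B_j|I_p).\tag{4}$$

Since $A=(QG)^T(QG)$ has the same range as $G^TQ$, the matrix $C:=A^\dagger G^TQ$ satisfies $AC=G^TQ$.

Put $n(t):=\eta(t)+\Pi\check\eta(t)$, with covariance $R_n$. By (3), the received vectors $\bar s_b(t)+\eta_j^b(t)$ stack to $\Pi[c^{-1}v(t-1)+G\,\mathrm{col}_j(s_j(t))]+n(t)$. By (1), the bracket in (2) equals $2v_j^b(t)-v_j^b(t-1)$. Under (a1), D-LMS therefore reads

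$$v(t)=Q\,[v(t-1)+cGy_1(t)]-c\,n(t),\tag{5}$$

$$y_1(t+1)=[I-2\mu H(t+1)]\,y_1(t)-\mu G^T[2v(t)-v(t-1)]+f(t+1).\tag{6}$$

Following [1], we remove the latest link noise to obtain an inner state $z=\mathrm{col}(z_1,z_2)\in\mathbb R^{2Jp}$. Specifically, we seek the representation

$$\begin{gathered}y_1(t)=z_1(t)+2\mu cG^Tn(t-1),\qquad v(t-1)=w(t)-c\,n(t-1),\\ Qw(t)=w(t),\qquad G^Tw(t)=cAz_2(t).\end{gathered}\tag{7}$$

The algorithm is initialized through (7), with $z(0)$ arbitrary and $w(0)=cQGz_2(0)$, and $\bar s_b(0)$ is computed from (3). Remark 1 covers other initializations.

**Lemma 1:** *Under (a1), representation (7) holds for all $t\ge0$ with*

$$z(t+1)=\Phi z(t)+\Gamma n(t-1)+\mathrm{col}\big(f(t+1)+d(t+1),\,0\big),\tag{8}$$

*where $d(t+1):=-2\mu[H(t+1)-R]\,y_1(t)$ and*

$$\Phi:=\begin{bmatrix}I-2\mu(R+cA)&-\mu cA\\ AA^\dagger&AA^\dagger\end{bmatrix},\qquad \Gamma:=\begin{bmatrix}2\mu c[\Phi]_{11}G^T+\mu cG^T(2Q-I)\\ 2\mu cG^T-C\end{bmatrix}.\tag{9}$$

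*Proof:* Suppose that (7) holds at time $t$. By (5), $v(t)=w(t+1)-cn(t)$, where

$$w(t+1):=w(t)+cQGy_1(t)-cQn(t-1)$$

is fixed by $Q$. The second block row of (8) gives

$$G^Tw(t+1)=cA\,[z_2(t)+y_1(t)-Cn(t-1)]=cAz_2(t+1).$$

Consequently,

$$G^T[2v(t)-v(t-1)]=cAz_2(t)+2cAy_1(t)-cG^T(2Q-I)n(t-1)-2cG^Tn(t).$$

Substituting this into (6) shows that $y_1(t+1)-2\mu cG^Tn(t)$ equals the first block row of (8). ∎

**Remark 1** The start $v(-1)=0$ is the case $z_2(0)=0$, $n(-1)=0$, for which $R_n$ is replaced by $0$ at the first step. For completely arbitrary $s_j(0)$, $\bar s_b(0)$ and $v(-1)$, equations (5)–(6) hold from $t=1$. They give (7) at $t=2$, with $w(2)=Q[v(0)+cGy_1(1)]$ and with a state $z(2)$ that does not involve $n(1)$. All the proofs then apply from $t=2$ onward.

### 3.2. Performance Metrics

We work in the independence setting of [1].

**(a2)** The regressors $h_j(t)$ are zero-mean and independent across $j$ and $t$, with $R_j\succ0$.

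**(a3)** The increments $\zeta(t)$ are zero-mean and white with covariance $R_\zeta\succeq0$. The processes $\{h_j\}$, $\{\epsilon_j\}$, $\{\eta_j^b\}$, $\{\bar\eta_b^j\}$, $\{\zeta\}$ and the square-integrable vector $z(0)$ are mutually independent.

By (8), $z(t)$ is linear in $z(0)$ and in the samples $n(\tau-2)$, $\epsilon_j(\tau)$, $\zeta(\tau)$ with $\tau\le t$. The coefficients depend only on the regressors up to time $t$. Two facts follow, the second by conditioning on the regressors.

- **(F1)** The regressors at time $t+1$ are independent of $z(t)$ and all the noise samples taken together.
- **(F2)** The state $z(t)$ is uncorrelated with $n(t-1)$, $\epsilon_j(t+1)$ and $\zeta(t+1)$.

When the regressors have finite fourth moments, let $R_z(t):=E[z(t)z^T(t)]$ and $Y(t):=E[y_1(t)y_1^T(t)]$. From (7) and (F2),

$$Y(t)=[R_z(t)]_{11}+N,\qquad N:=4\mu^2c^2G^TR_nG.\tag{10}$$

By (a1) and (F1), the mean-square deviation, excess MSE and MSE of sensor $j$ are

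$$\mathrm{MSD}_j(t)=\mathrm{tr}[Y(t)]_j,\quad \mathrm{EMSE}_j(t)=\mathrm{tr}\big(R_j[Y(t-1)]_j\big),\quad E[e_j^2(t)]=\mathrm{EMSE}_j(t)+\sigma_j^2.\tag{11}$$

The global metrics are the averages of these over $j$. Thus $R_z(t)$ determines every figure of merit.

## 4. STATIONARY CASE

In this section we assume:

**(a4)** The parameter $s_0(t)$ is constant, so that $\zeta(t)=0$.

### 4.1. Mean Stability

Introduce the symmetric matrices

$$K:=\mu cA,\qquad D:=2\mu R+K,\qquad S:=I-\tfrac12D-\tfrac14K=I-\mu\big(R+\tfrac34cA\big).$$

For $z'=\Phi z$ we then have

$$z_1'=(I-D-K)z_1-Kz_2,\qquad Kz_2'=K(z_1+z_2).\tag{12}$$

This is a discrete oscillator with velocity $z_1$, position $z_2$, stiffness $K$ and damping $D$. The next lemma gives its energy. It does not require $K$ and $D$ to commute.

**Lemma 2:** *Suppose that $S\succ0$, and let $V(z):=\|z_1+\frac12Kz_2\|_{S^{-1}}^2+\|z_2\|_K^2$. Then*

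$$V(\Phi z)=V(z)-2\|z_1\|_D^2\quad\text{for all }z.\tag{13}$$

*Proof:* Put $u:=z_1+\frac12Kz_2$. By (12), the corresponding vector for $z'=\Phi z$ is $u'=2Sz_1-u$. Hence

$$\begin{aligned}\|u'\|_{S^{-1}}^2-\|u\|_{S^{-1}}^2&=4z_1^T(Sz_1-u)=-2\|z_1\|_D^2-\|z_1\|_K^2-2z_1^TKz_2,\\ \|z_2'\|_K^2-\|z_2\|_K^2&=\|z_1\|_K^2+2z_1^TKz_2.\end{aligned}$$

Adding the two lines gives (13). ∎

**Proposition 1:** *Under (a1)–(a4), $\rho(\Phi)<1$ and $E[y_1(t)]\to0$ whenever*

$$0<\mu<\mu_u:=1/\|R+\tfrac34cA\|.\tag{14}$$

*Proof:* Condition (14) says that $S\succ0$. Let $m(t):=\Phi^tm(0)$ with $m(0)$ arbitrary. Summing (13) gives $2\sum_t\|m_1(t)\|_D^2\le V(m(0))$, and $D\succ0$, so $m_1(t)\to0$. The first equation in (12) then gives $Km_2(t)\to0$. For $t\ge1$ the vector $m_2(t)$ lies in the range of $A$, where $K$ is invertible, so $m_2(t)\to0$. Thus $\rho(\Phi)<1$. Finally, (7), (8) and (F1) give $E[z(t)]=\Phi^tE[z(0)]$ and $E[y_1(t)]=E[z_1(t)]$. ∎

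The bound $\mu_u$ equals that of [1, eq. (13)]. The minimum there is attained by its second term, because $R+cA\preceq2R+\frac32cA$.

### 4.2. MSE Evolution and Stability

We now add the following assumption.

**(a5)** The regressors are Gaussian.

For $Jp\times Jp$ matrices $Y$, define the linear map

$$\mathcal F(Y):=\mathrm{bdiag}_j\big(R_j[Y]_jR_j+\mathrm{tr}(R_j[Y]_j)\,R_j\big).\tag{15}$$

It preserves the semidefinite order on Hermitian matrices, and $\mathrm{tr}(M\mathcal F(Y))=\mathrm{tr}(\mathcal F(M)Y)$.

**Proposition 2:** *Under (a1)–(a5), for every $\mu>0$ and $t\ge0$,*

$$R_z(t+1)=\mathcal T(R_z(t))+R_\nu,\tag{16}$$

*where, with $R_\epsilon:=\mathrm{bdiag}_j(\sigma_j^2R_j)$,*

$$\begin{aligned}\mathcal T(X)&:=\Phi X\Phi^T+4\mu^2\,\mathrm{bdiag}\big(\mathcal F([X]_{11}),0\big),\\ R_\nu&:=\Gamma R_n\Gamma^T+4\mu^2\,\mathrm{bdiag}\big(\mathcal F(N)+R_\epsilon,0\big).\end{aligned}\tag{17}$$

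*Proof:* The vectors $z(t)$, $n(t-1)$, $f(t+1)$ and $d(t+1)$ in (8) have vanishing cross moments. For the first two this is (F2). By (F1), the last two average to zero over the regressors at time $t+1$, so they are orthogonal to the first two. They are orthogonal to each other by (F1) and $E[\epsilon_j(t+1)y_1(t)]=0$. The four second moments therefore add, and that of $f(t+1)$ is $4\mu^2R_\epsilon$.

It remains to treat $d(t+1)$. For zero-mean Gaussian $h$ with covariance $R_j$ and symmetric $M$, Isserlis' formula [12] reads

$$E[hh^TMhh^T]=2R_jMR_j+\mathrm{tr}(R_jM)R_j.$$

The diagonal blocks of $H-R$ are independent and centered, so $E[(H-R)Y(H-R)]=\mathcal F(Y)$ for symmetric $Y$. By (F1) and (10), the second moment of $d(t+1)$ is $4\mu^2\mathcal F([R_z(t)]_{11}+N)$. ∎

To vectorize (16), let $M_j$ be the $2Jp\times2Jp$ matrix with $R_j$ as its $j$-th diagonal block and zeros elsewhere. Then $\mathrm{bdiag}(\mathcal F([X]_{11}),0)=\sum_j[M_jXM_j+\mathrm{tr}(M_jX)M_j]$, so the matrix of $\mathcal T$ is

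$$\Psi:=\Phi\otimes\Phi+4\mu^2\sum_{j=1}^J\big(M_j\otimes M_j+\mathrm{vec}[M_j]\,\mathrm{vec}[M_j]^T\big).\tag{18}$$

Call D-LMS *MSE stable* if $R_z(t)$ tends to a finite limit that does not depend on $z(0)$. This holds if $\rho(\Psi)<1$. Conversely, comparing the starts $R_z(0)=I$ and $R_z(0)=0$ shows that MSE stability forces $\mathcal T^t(I)\to0$. For Hermitian $X\succeq0$ we have $0\preceq\mathcal T^t(X)\preceq\|X\|\,\mathcal T^t(I)$, and such $X$ span all complex matrices. MSE stability is thus equivalent to $\rho(\Psi)<1$.

**Proposition 3:** *Under (a1)–(a5), $\rho(\Psi)<1$ and D-LMS is MSE stable for every $\mu>0$ such that*

$$\mu\Big(\mathrm{tr}R_j+2\|R_j\|+\tfrac34c\,|\mathcal B_j|\Big)<1,\qquad j=1,\dots,J.\tag{19}$$

*Proof:* Let $\delta_j:=1-\mu\|R_j\|-\frac34\mu c|\mathcal B_j|$, so that (19) reads $\delta_j>\mu(\|R_j\|+\mathrm{tr}R_j)$. By (4), $S\succeq\mathrm{bdiag}_j(\delta_jI_p)\succ0$, so Lemma 2 and Proposition 1 apply. Moreover,

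$$\mu\mathcal F(S^{-1})\preceq\mathrm{bdiag}_j\big(\mu\delta_j^{-1}(\|R_j\|+\mathrm{tr}R_j)R_j\big)\prec R.$$

Since $D\succeq2\mu R$, it follows that $\Delta:=2D-4\mu^2\mathcal F(S^{-1})\succ0$.

Write $V(z)=z^TWz$ with $W\succeq0$. Then $[W]_{11}=S^{-1}$, and (13) says that $\Phi^TW\Phi=W-\mathrm{bdiag}(2D,0)$. Hence, for every $X$,

$$\mathrm{tr}\big(W\mathcal T(X)\big)=\mathrm{tr}(WX)-\mathrm{tr}\big(\Delta[X]_{11}\big).\tag{20}$$

Take a Hermitian $X(0)\succeq0$ and let $X(t):=\mathcal T^t(X(0))\succeq0$. Summing (20) gives $\sum_t\mathrm{tr}(\Delta[X(t)]_{11})\le\mathrm{tr}(WX(0))$, so $[X(t)]_{11}\to0$. By (17), $X(t+1)=\Phi X(t)\Phi^T+o(1)$, and $\rho(\Phi)<1$ gives $X(t)\to0$. These initial matrices span the whole space, so $\rho(\Psi)<1$. ∎

### 4.3. Steady-State Performance

Under (19), or whenever $\rho(\Psi)<1$, recursion (16) converges geometrically to its unique fixed point,

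$$\mathrm{vec}[R_z(\infty)]=(I-\Psi)^{-1}\mathrm{vec}[R_\nu].\tag{21}$$

The limits of all local and global metrics follow from (10) and (11).

## 5. TRACKING PERFORMANCE

### 5.1. MSE Evolution and Stability

We now drop (a4), so that $s_0(t)$ is the random walk allowed by (a3). The next result covers [1, Proposition 4 and Corollaries 1–2].

**Proposition 4:** *Under (a1)–(a3), the conclusion of Proposition 1 holds. If (a5) holds as well, then so do Propositions 2 and 3 and formula (21), with $R_\nu$ replaced by*

$$R_\nu':=R_\nu+\mathrm{bdiag}\big(\mathbf 1\mathbf 1^T\otimes R_\zeta,\,0\big).\tag{22}$$

*Proof:* The only new term in (8) is $-\mathbf 1\otimes\zeta(t+1)$, inside $f(t+1)$. It has zero mean, and it is orthogonal to the other terms by (a3), (F1) and (F2). It therefore adds its covariance to $R_\nu$ and leaves $\Phi$ and $\mathcal T$ unchanged. ∎

### 5.2. Small Step-sizes

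The dependence of the steady-state error on $\mu$ is discussed informally in [1, Section 5.2]. Identity (20) makes the behavior for small $\mu$ precise. Let $\xi(\mu):=\mathrm{tr}[(R+\frac c2A)Y(\infty)]$. Because $R\succ0$, this quantity lies between two positive multiples of the global $\mathrm{EMSE}(\infty)$, with constants independent of $\mu$.

**Corollary 1:** *Under (a1)–(a3) and (a5), as $\mu\to0$ with all other quantities fixed,*

$$\xi(\mu)=\big(1+O(\mu)\big)\frac{J\,\mathrm{tr}R_\zeta}{4\mu}+\frac c4\,\mathrm{tr}(C^TACR_n)+O(\mu).\tag{23}$$

*Proof:* Applying (20) at the fixed point gives $\mathrm{tr}(\Delta[R_z(\infty)]_{11})=\mathrm{tr}(WR_\nu')$. We have $S=I+O(\mu)$ and $\Gamma=\mathrm{col}(0,-C)+O(\mu)$. By the definition of $V$, the right side therefore equals

$$\big(1+O(\mu)\big)J\,\mathrm{tr}R_\zeta+\mu c\,\mathrm{tr}(C^TACR_n)+O(\mu^2).$$

On the left, $\Delta=4\mu(R+\frac c2A)+O(\mu^2)$. Divide by $4\mu$ and use (10), in which $N=O(\mu^2)$. ∎

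For $R_\zeta\ne0$, the steady-state EMSE thus grows like $1/\mu$. For a constant parameter and ideal links, it is $O(\mu)$. For a constant parameter and $E[\eta\eta^T]=\sigma_\eta^2I$, the limit of $\xi(\mu)$ is $\frac c4\sigma_\eta^2\,\mathrm{rank}A$. Link noise can therefore leave an error floor, and the estimate $R_\nu=O(\mu^2)$ used in [1, Section 5.2] does not hold for noisy links in general.

## 6. CONCLUDING REMARKS

For independent Gaussian regressors, the MSE characterization of D-LMS rests on two facts. The terms of the error recursion (8) are orthogonal, which gives the covariance recursion. The averaged recursion dissipates exactly $2\|z_1\|_D^2$ of the energy $V$ per step, and under (19) the fluctuation of the regressors restores less than this on average, which gives stability. Condition (19) is sufficient, and we do not claim that it is necessary. The exact criterion remains $\rho(\Psi)<1$.

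## A. CORRESPONDENCE WITH THE FORMULAS OF [1]

This appendix only translates notation, and no proof above depends on it. The matrices of [1, Appendix A] are $P_\alpha=G^T$ and $P_\beta=G^T\Pi$, and the aggregate noise of [1, eq. (7)] is $\bar\eta=G^T\Pi\check\eta$. Since $AC=P_\alpha-P_\beta$, the matrix $C$ is an admissible choice of the matrix $C_R$ in [1]. Any other choice changes $z_2$ by a vector in the kernel of $A$, which affects neither (7) nor $\Phi z$.

Using $Q\Pi=0$ in (9), we obtain $\Gamma n=R^\alpha\bar\eta+R^\beta\eta$, where

$$R^\alpha=\begin{bmatrix}\mu cI-4\mu^2c(R+cA)\\2\mu cI\end{bmatrix},\qquad R^\beta=\begin{bmatrix}\mu c(3P_\alpha-2P_\beta)-4\mu^2c(R+cA)P_\alpha\\2\mu cP_\alpha-C\end{bmatrix}.$$

These are the expectations of the matrices in [1, eq. (12)], up to correction 1 below. With $R_{\bar\eta}$ and $R_\eta$ denoting the covariances of $\bar\eta$ and $\eta$, we also have $N=4\mu^2c^2(R_{\bar\eta}+P_\alpha R_\eta P_\alpha^T)$. Thus (10) is [1, eq. (14)].

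Let $U=\mathrm{bdiag}_j(U_j)$ be orthogonal with $U_jR_jU_j^T=\Lambda_j$ diagonal. Then $U\mathcal F(Y)U^T$ is given by (15) with $\Lambda_j$ in place of $R_j$ and $UYU^T$ in place of $Y$. Conjugation by $\mathrm{bdiag}(U,U)$ therefore turns (16)–(18), (21) and (22) into [1, eqs. (15)–(21)], and it preserves spectral radii. The derivation shows that three misprints in [1] must be corrected.

1. In eq. (12), the term $+2C_R$ should be $-C_R$.
2. In eqs. (15) and (20), the last arguments of the two link-noise terms should be $4\mu^2c^2UR_{\bar\eta}U^T$ and $4\mu^2c^2UP_\alpha R_\eta P_\alpha^TU^T$.
3. In eq. (18), $I_{2Jp}\otimes\mathbf 1_{p\times p}$ should be $I_{2J}\otimes\mathbf 1_{p\times p}$, as the dimensions require.

None of these corrections affects the stability statements.

## B. REFERENCES

[1] G. Mateos, I. D. Schizas, and G. B. Giannakis, "Closed-form MSE performance of the distributed LMS algorithm," in *Proc. IEEE Digital Signal Processing Workshop*, 2009.

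[2] I. D. Schizas, G. Mateos, and G. B. Giannakis, "Distributed LMS for consensus-based in-network adaptive processing," *IEEE Trans. on Signal Processing*, vol. 57, no. 6, June 2009.

[3] G. Mateos, I. D. Schizas, and G. B. Giannakis, "Performance analysis of the consensus-based distributed LMS algorithm," *EURASIP Journal on Advances in Signal Processing*, Article ID 981030, 2009.

[4] Z. J. Towfic and A. H. Sayed, "Stability and performance limits of adaptive primal-dual networks," arXiv:1408.3693.

[5] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," arXiv:1404.6264.

[6] S. A. Alghunaim and A. H. Sayed, "Linear convergence of primal-dual gradient methods and their performance in distributed optimization," arXiv:1904.01196.

[7] Z. Li and M. Yan, "New convergence analysis of a primal-dual algorithm with large stepsizes," arXiv:1711.06785.

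[8] Y. Li and M. Yan, "On the linear convergence of two decentralized algorithms," arXiv:1906.07225.

[9] A. H. Sayed, *Adaptive Filters*, John Wiley & Sons, 2008.

[10] M. Géradin and D. Rixen, *Mechanical Vibrations: Theory and Application to Structural Dynamics*, 2nd ed., John Wiley & Sons, 1997.

[11] A. Orvieto, "An accelerated Lyapunov function for Polyak's heavy-ball on convex quadratics," arXiv:2301.05799.

[12] L. Isserlis, "On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables," *Biometrika*, vol. 12, pp. 134–139, 1918.
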